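\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Kernel-based learning with dimension-free guarantees\\ at data-dependent points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a point fixed in advance, kernel regression has a finite-sample error bound that tolerates feedback and does not involve the input dimension. Learning agents, however, evaluate their models at points chosen from the data. We determine when the bound survives. For the Gaussian kernel, and every continuous radial kernel that is positive definite in all dimensions, it holds at all points at once if the failure probability is divided by $t+1$, where $t$ is the sample size. For monotone, compactly supported kernels $K$ we find the worst-case loss in every dimension, up to logarithmic factors. It is dimension-free precisely when $\sqrt K$ is Lipschitz up to logarithms, so the biweight kernel qualifies and the Epanechnikov kernel does not. We derive a distributed confidence band that is nearly optimal at each point of each design. For the maximum norm, every dimension-free method must triple its bias term.
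\end{abstract}

\section{Introduction}

Agents that explore an unknown environment use their models to decide where to go next. A robot checks the safety of the location it has found most promising, and a sensor asks its neighbours about a region where its own readings looked unusual. Both the measurement locations and the point of evaluation then depend on past noise, and a useful guarantee has to allow for this.

Kowalczyk, Wachel and Rojas \cite{KWR}, building on \cite{DR,WKR}, gave a non-asymptotic bound for the Nadaraya--Watson estimator in a network of agents. Related bounds are used in safe learning \cite{BKTW}. The explanatory process is arbitrary, and the bound depends on the kernel mass near the query point but not on the input dimension $p$. Lemma~1 of \cite{KWR} asserts it also for queries that depend on past data. For such queries the kernel weights are not predictable, so the martingale argument does not apply. Section~3 shows that this part of the assertion is false as stated. The question is whether a dimension-free guarantee at data-dependent points is possible at all.

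The usual tools do not provide one. Uniform bounds for local averages rest on covering numbers or Vapnik--Chervonenkis dimensions that grow with $p$ \cite{EM,GG}. A Hilbert-space norm bound avoids $p$ for positive definite kernels, but it replaces the local kernel mass by the total sample size. For kernel ridge regression, uniform bounds pay the square root of the information gain \cite{CG}, which under feedback is unavoidable in the worst case over kernels \cite{HS,Lat}.

We show that the answer depends on the kernel and on the geometry:
\begin{itemize}
\item For mixtures of squares of positive definite kernels, uniformity over the whole input space costs no more than a union bound over $t+1$ points (Theorem~\ref{th:square}).
\item For monotone, compactly supported kernels that are regular at the origin, one explicit quantity gives the worst-case cost in every dimension, up to logarithmic factors (Theorem~\ref{th:main}). This characterizes the kernels with dimension-free guarantees.
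\item Agents can choose their estimation points online. The resulting band is within a logarithmic, dimension-free factor of the best accuracy attainable with the design and the query fixed in advance (Theorem~\ref{th:net}).
\item Changing the estimator cannot rescue the bound for the Epanechnikov or the box kernel. The constant in front of the bias can be any number above $1$ for the Euclidean norm, whereas for the maximum norm the best constant is $3$ (Theorem~\ref{th:limits}).
\end{itemize}

Several ingredients are borrowed. Theorem~\ref{th:square} combines the matrix exponential method \cite{AW,Tropp}, the method of mixtures \cite{APS}, and the representation of non-negative functions by quadratic forms in a feature space \cite{MBR}. Theorem~\ref{th:main} uses sequential chaining \cite{RST}, covers indexed by the mistakes of an online predictor \cite{BPS}, and a greedy selection in the spirit of core-sets \cite{BC}. The role of $\sqrt K$ parallels that of smoothness in the optimistic rates of \cite{SST}. Bisection is a known way to defeat uniform laws under feedback \cite{BY}.

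Section~2 states the assumptions. Section~3 treats a single stream of data and Section~4 a network. Section~5 gives lower bounds for arbitrary estimators, and Section~6 concludes. The longer proofs are in the appendix.

\section{Problem formulation}

\subsection{Network setup}
There are $M$ agents, placed at the nodes of a connected undirected graph. Each agent takes one measurement per time step and communicates only with its neighbours. We list all measurements in order of time, breaking ties by agent number, and index this list by $n=1,\dots,t$.

\subsection{Phenomenon and observations}
The $n$th measurement consists of $\xi_n\in\R^p$ and
\[
y_n=m(\xi_n)+\eta_n\in\R^d .
\]
Let $(\mathcal F_n)$ be a filtration. Norms are Euclidean unless stated otherwise, and $C$ denotes absolute constants whose value may change.

\textit{Assumption} 1. For a known $L$, $\norm{m(\xi)-m(\xi')}\le L\norm{\xi-\xi'}$ for all $\xi,\xi'\in\R^p$.

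\textit{Assumption} 2. Each $\xi_n$ is $\mathcal F_{n-1}$-measurable.

\textit{Assumption} 3. Each $\eta_n$ is $\mathcal F_n$-measurable and, for a known $\sigma>0$ and all $\lambda\in\R^d$,
\[
\E\{\exp(\lambda^\top\eta_n)\mid\mathcal F_{n-1}\}\le\exp(\sigma^2\norm{\lambda}^2/2).
\]

Thus a location may depend in any way on all earlier observations. Every deterministic subsequence of the measurements, such as the record of one agent, again satisfies Assumptions 2 and 3.

\section{Local agents' modelling}

For a kernel $K$ and a bandwidth $h>0$, write $K_h(x,\xi)=K(\norm{x-\xi}/h)$ and
\[
\kappa_t(x)=\sum_{n=1}^tK_h(x,\xi_n),\qquad
S_t(x)=\sum_{n=1}^tK_h(x,\xi_n)\eta_n,\qquad
\hat\mu_t(x)=\sum_{n=1}^t\frac{K_h(x,\xi_n)}{\kappa_t(x)}\,y_n .
\]
If $\kappa_t(x)>0$, Assumption 1 gives
\begin{equation}\label{eq:split}
\norm{\hat\mu_t(x)-m(x)}\le L\sum_{n=1}^t\frac{K_h(x,\xi_n)}{\kappa_t(x)}\norm{x-\xi_n}+\frac{\norm{S_t(x)}}{\kappa_t(x)} .
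\end{equation}
The first term is at most $Lh$ when $K$ vanishes beyond $1$. For $0\le K\le1$ and a \emph{fixed} $x$, it is proved in \cite{KWR} that, with probability at least $1-\delta$,
\begin{equation}\label{eq:fixed}
\norm{S_t(x)}^2\le2\sigma^2\bigl(1+\kappa_t(x)\bigr)\log\frac{(1+\kappa_t(x))^{d/2}}{\delta}.
\end{equation}

To see what can go wrong when $x$ depends on the data, take $K(v)=(1-v^2)^r$ on $[0,1]$ and zero elsewhere. Let $h=d=1$, $p=t$ and $m=0$, and let the $\eta_n$ be independent and uniform on $\{\pm\sigma\}$. With $e_n$ the standard basis, put
\[
\xi_n=\frac{e_n}{\sqrt2},\qquad x=\frac1{\sigma\sqrt{2t}}\sum_{n=1}^t\eta_ne_n,\qquad\text{so that}\qquad\norm{x-\xi_n}^2=1-\frac{\eta_n}{\sigma\sqrt t}.
\]
Only the measurements with positive noise receive weight. Hence $\hat\mu_t(x)=\sigma$, while $\kappa_t(x)$ is close to $t^{1-r/2}/2$ with high probability. For $r<2$ the kernel mass grows polynomially and the error does not decrease, contrary to \eqref{eq:fixed}. One further measurement at $\xi_{t+1}=x$ changes $S$ by $\sigma$ and $\kappa$ by $1$, so the failure also occurs when the query is the current location.

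The example stops working at $r=2$. We will see that this is the true threshold. First we describe a class of kernels for which \eqref{eq:fixed} holds everywhere with almost no change.

Call $K_h$ a \emph{square kernel} if
\[
K_h(x,\xi)=\int g_s(x,\xi)^2\,\pi(ds),
\]
where $\pi$ is a probability measure and $(g_s)$ is a jointly measurable family of real positive semidefinite kernels with $g_s(x,x)=1$. The Gaussian kernel is the square of another Gaussian kernel. By Schoenberg's theorem \cite{Sch}, a continuous radial kernel with $K(0)=1$ that is positive definite in every dimension is a mixture of Gaussian kernels. So the exponential, Mat\'ern and rational quadratic kernels are also square kernels.

\begin{theorem}\label{th:square}
Let Assumptions 2 and 3 hold and let $K_h$ be a square kernel. For every $t$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:square}
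\norm{S_t(x)}^2\le2\sigma^2\bigl(1+\kappa_t(x)\bigr)\log\frac{(t+1)(1+\kappa_t(x))^{d/2}}{\delta}\qquad\text{for all }x .
\end{equation}
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

This is \eqref{eq:fixed} with $\delta/(t+1)$ in place of $\delta$. The proof uses no property of $\R^p$, so the theorem holds on any measurable input space.

For the Gaussian kernel, $t+1$ cannot be replaced by $t^a$ with $a<1$, even when $p=d=1$. Indeed, take Gaussian noise and $N$ measurements at each of $\lfloor t/N\rfloor$ sufficiently distant sites. As $t\to\infty$, the largest value of $S_t^2/(1+\kappa_t)$ over the sites is $(2+o(1))\sigma^2\frac N{N+1}\log t$ in probability, and $N$ is arbitrary.

We now turn to compactly supported kernels, which are the ones used in \cite{KWR}.

\textit{Assumption} 4. The kernel $K\colon[0,\infty)\to[0,1]$ is non-increasing, $K(0)=1$, and $K(v)=0$ for $v>1$. Also, $\sqrt K$ is Lipschitz on some interval $[0,v_0]$ with $0<v_0\le1$.

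The last condition is needed only for the lower bound. Define
\begin{equation}\label{eq:Gamma}
\omega(\eps)=\sup_{v\ge0}\Bigl(\sqrt{K(v)}-\sqrt{K(v+\eps)}\Bigr),\qquad
\eps_q=\frac{2^{-q/p}}{\sqrt q},\qquad
\Gamma_{t,p}=\max_{1\le q\le t}q\,\omega(\eps_q)^2,
\end{equation}
where $q$ is an integer. Roughly, $\eps_q$ is the margin by which a query can be moved towards or away from each of $q$ sequentially placed points.

\begin{theorem}\label{th:main}
Let Assumption 4 hold, and let $p,t\ge1$ and $h>0$ be arbitrary.
\begin{enumerate}
\item[(a)] Under Assumptions 2 and 3, with probability at least $1-\delta$,
\[
\sup_{x\in\R^p}\frac{\norm{S_t(x)}^2}{1+\kappa_t(x)}\le C\sigma^2\,\Gamma_{t,p}\,\log^2(2t)\Bigl(d\log(2t)+\log\frac1\delta\Bigr).
\]
\item[(b)] Let $d=1$ and let the noise be independent and uniform on $\{\pm\sigma\}$. There is an explanatory sequence satisfying Assumption 2 for which, with probability at least $1/2$,
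\[
\sup_{x\in\R^p}\frac{S_t(x)^2}{1+\kappa_t(x)}\ge c_K\,\sigma^2\,\Gamma_{t,p}.
\]
Here $c_K>0$ depends only on $K$. If $p\ge t$, the sequence is deterministic.
\end{enumerate}
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

For $K(v)=(1-v^2)^r$ we have $\omega(\eps)\asymp\eps^{\min(1,r/2)}$ on $(0,1]$. Maximizing in \eqref{eq:Gamma} gives the following orders, with constants depending on $r$.
\begin{center}
\begin{tabular}{lll}
Kernel & $r$ & Order of $\Gamma_{t,p}$\\ \hline
box & $0$ & $t$, already for $p=1$\\
Epanechnikov & $1$ & $\min(p,t)^{1/2}$\\
general & $0<r<2$ & $\min(p,t)^{1-r/2}$\\
biweight, triweight, \dots & $r\ge2$ & $1$
\end{tabular}
\end{center}

Say that $K$ is \emph{dimension-free} if there is a constant $A$ with the following property. For $d=1$, all $p$ and $t$, and all processes satisfying Assumptions 2 and 3, the supremum in Theorem~\ref{th:main} is at most $A\sigma^2\log^A(3t)$ with probability at least $2/3$.

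\begin{corollary}
A kernel satisfying Assumption 4 is dimension-free if and only if, for some $B$, we have $\omega(\eps)\le B\eps\log^B(3/\eps)$ for all $0<\eps\le1$.
\end{corollary}
\begin{proof}
Sufficiency follows from (a), since $\eps_q\le q^{-1/2}$. For necessity, (b) with $p=t$ gives $c_K\,t\,\omega(t^{-1/2}/2)^2\le A\log^A(3t)$ for every $t$. Since $\omega$ is monotone and at most $1$, the bound extends to all $\eps$.
\end{proof}

\section{Distributed modelling -- data aggregation}

In \cite{KWR} the agents exchange numerators and denominators of their estimates on a common, predetermined set of points. A grid serving this purpose grows exponentially with $p$. With the results above, the agents can create estimation points as they need them.

\begin{algorithm}[h]
\caption{Data exchange with estimation points chosen online (agent $k$)}
\begin{algorithmic}[1]
\State \textbf{input:} a finite set $\mathcal H$ of bandwidths
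\For{time steps $1,\dots,T$}
\State Take a measurement
\State Announce any new points $x$ of interest and forward received announcements
\State For announced $x$ and $h\in\mathcal H$, compute $\sum K_h(x,\xi_n)y_n$ and $\sum K_h(x,\xi_n)$ over own data up to a time stamp
\State Exchange these tuples with neighbours, keeping one per agent and pair $(x,h)$
\EndFor
\end{algorithmic}
\end{algorithm}

For a pair $(x,h)$, let $\Psi$ and $\mathcal K$ be the sums of the stored numerators and denominators, and put $\hat m(x,h)=\Psi/\mathcal K$. The tuples involved have a vector of time stamps in $\{0,\dots,T\}^M$, where $0$ marks a missing agent. Let $\mathcal T$ be a deterministic set containing every such vector that may be used. If all agents answer a request with data up to a common stamp, and the requester waits for the answers, we can take $|\mathcal T|=T$. For an arbitrary data-dependent exchange, $|\mathcal T|\le(T+1)^M$.

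Given the stamps, let $N_h(x)$ be the number of included measurements within distance $h$ of $x$. Our benchmark is
\[
\beta^*(x)=\min_{h\ge0}\Bigl(Lh+\sigma/\sqrt{N_h(x)}\Bigr).
\]

\begin{theorem}\label{th:net}
Let Assumptions 1--3 hold, $K(v)=e^{-v^2}$ and $t=MT$. With probability at least $1-\delta$, for all agents, all time steps and all pairs $(x,h)$ with $\mathcal K>0$,
\[
\norm{\hat m(x,h)-m(x)}\le\beta(x,h):=Lh\sqrt{\log\frac t{\mathcal K}}+\frac\sigma{\mathcal K}\sqrt{2(1+\mathcal K)\log\frac{|\mathcal T||\mathcal H|(t+1)(1+\mathcal K)^{d/2}}\delta}.
\]
Suppose further that $d=1$, $L>0$, $\mathcal H=\{2^i\sigma/L: i\in\mathbb Z,\ |i|\le\log_2(2t)\}$, and the same stamps are used for all $h$. Then, whenever $\beta^*(x)\le t\sigma$,
\[
\min_{h\in\mathcal H}\beta(x,h)\le C\sqrt{\log(2t|\mathcal T|/\delta)}\;\beta^*(x).
\]
\end{theorem}
\begin{proof}
Each element of $\mathcal T$ selects a deterministic subsequence of at most $t$ measurements, and $\hat m$ is the kernel estimator on that subsequence. Apply Theorem~\ref{th:square} with a union bound over $\mathcal T\times\mathcal H$. For the first term of \eqref{eq:split}, let $v_n=\norm{x-\xi_n}/h$ and $\theta_n=e^{-v_n^2}/\mathcal K$. By Jensen's inequality,
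\[
\Bigl(\sum\theta_nv_n\Bigr)^2\le\sum\theta_nv_n^2\le\log\sum\theta_ne^{v_n^2}\le\log(t/\mathcal K).
\]
This proves the first claim.

Let $h^*$ attain $\beta^*(x)$ and let $h$ be the least element of $\mathcal H$ with $h\ge h^*$. It exists because $Lh^*\le t\sigma$. Then $Lh\le2Lh^*+\sigma/t\le2\beta^*(x)$ and $\mathcal K\ge N_{h^*}(x)/e\ge1/e$. Substituting in $\beta(x,h)$ proves the second claim.
\end{proof}

The benchmark cannot be improved by more than a constant, even when the same locations and the query are fixed in advance and the noise is Gaussian. This is the classical two-point argument, \textit{cf.}~\cite{Don}. Put $w=\beta^*(x)/5$ and $m_\pm(\xi)=\pm(w-L\norm{x-\xi})_+$. The definition of $\beta^*$ gives $w\sqrt{N_{w/L}(x)}\le\sigma/4$. So the two vectors of means are within $\sigma/2$ of each other, and the two laws of the data are within $1/5$ in total variation. For one of $m_\pm$, any estimator errs at $x$ by at least $w$ with probability at least $2/5$.

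\section{Limits for arbitrary estimators}

Theorem~\ref{th:main}(b) concerns the kernel estimator only. We now ask whether another estimator could attain the bound of \cite{KWR}, and whether the Euclidean norm matters. Here $N_h(x)$ counts all $t$ measurements within distance $h$ of $x$.

\begin{theorem}\label{th:limits}
Fix $h>0$. In (a) and (b), let $d=1$ and let the noise be independent $\mathcal N(0,\sigma^2)$.
\begin{enumerate}
\item[(a)] Let Assumption 4 hold. For all large $t$ and $p>t$, there are a deterministic design and a value of $L$ with the following property. For every estimator there is an $L$-Lipschitz $m$ such that, with probability at least $1/3$, the error is at least $Lh+3\sigma/4$ at some $x$ with
\[
\kappa_t(x)\ge\frac t{50}\,K\Bigl(1-\frac1{21\sqrt t}\Bigr).
\]
\item[(b)] Give $\R^p$ the maximum norm and let $L=\sigma/h$. For infinitely many $t=p$, there is a deterministic design with the following property. For every estimator there is an $L$-Lipschitz $m$ such that, with probability at least $1/3$, the error is at least $3Lh$ at some $x$ with $N_h(x)\ge t^{1/3}/500$.
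\item[(c)] On any separable metric space, under Assumptions 1--3, there is an estimator whose error, with probability at least $1-\delta$, is at most
\[
3Lh+2\sigma\sqrt{\log\bigl(t(1+t)^{d/2}/\delta\bigr)/N_h(x)}\qquad\text{at every $x$ with }N_h(x)\ge1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}Given in the Appendix.\end{proof}

For $K(v)=(1-v^2)^r$, the mass in (a) is of order $t^{1-r/2}$. So for $r<2$ no estimator has error $Lh+\sigma\,\mathrm{polylog}(t)/\sqrt{\kappa_t(x)}$ at all points in all dimensions.

Next consider dimension-free bounds of the form $cLh+\sigma\,\mathrm{polylog}(t/\delta)/\sqrt{N_h(x)}$. For the Euclidean norm, every $c>1$ is achievable. To see this, apply Theorem~\ref{th:main}(a) to the biweight kernel with bandwidth $ch$, for which $\kappa_t(x)\ge K(1/c)N_h(x)$. The value $c=1$ is excluded by (a) with the box kernel. For the maximum norm, (b) and (c) show that exactly the values $c\ge3$ are achievable.

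\section{Conclusions}

Kernel regression can be certified at data-dependent points, under arbitrary feedback and in any input dimension, if the kernel is chosen suitably. For square kernels the fixed-point bound changes only by a factor $t+1$ inside the logarithm. For compactly supported kernels the deciding property is the modulus of continuity of $\sqrt K$. The box and Epanechnikov kernels fail this test, and no other estimator attains the corresponding bounds.

The two sides of Theorem~\ref{th:main} differ by a factor of order $\log^3t$. In particular, we do not know whether the biweight kernel satisfies a bound with a single logarithm, as square kernels do. The best bias constant for general normed spaces also remains open.

\section*{Appendix}

\begin{proof}[Proof \textnormal{(}of Theorem \ref{th:square}\textnormal{)}]
Fix $s$. Apply the Gram--Schmidt procedure, in order, to the feature vectors of $\xi_1,\dots,\xi_t$ for the kernel $g_s$. Their coordinates are unit vectors $u_n\in\R^{t+1}$ with $u_n^\top u_{n'}=g_s(\xi_n,\xi_{n'})$, and $u_n$ depends only on $\xi_1,\dots,\xi_n$. For any $x$, one more step of the procedure gives a unit vector $u_x\in\R^{t+1}$ with $u_x^\top u_n=g_s(x,\xi_n)$ for all $n$.

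Fix $\lambda\in\R^d$ and put
\[
z_n=\lambda^\top\eta_n-\tfrac12\sigma^2\norm\lambda^2,\qquad X_n=\sum_{i\le n}z_iu_iu_i^\top .
\]
The Golden--Thompson inequality states that $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A,B$ \cite[Ch.~IX]{Bha}. Since $u_nu_n^\top$ is a projection, $e^{z_nu_nu_n^\top}=I+(e^{z_n}-1)u_nu_n^\top$. Therefore
\[
\tr e^{X_n}\le\tr e^{X_{n-1}}+(e^{z_n}-1)\,u_n^\top e^{X_{n-1}}u_n .
\]
The last factor is non-negative and $\mathcal F_{n-1}$-measurable, and $\E\{e^{z_n}\mid\mathcal F_{n-1}\}\le1$. Hence $\E\tr e^{X_t}\le\tr I=t+1$.

For every $x$,
\[
\exp\Bigl(\sum_nz_n\,g_s(x,\xi_n)^2\Bigr)=\exp(u_x^\top X_tu_x)\le\tr e^{X_t}.
\]
Integrating over $s$ and using Jensen's inequality, we get
\[
\exp\bigl(\lambda^\top S_t(x)-\tfrac12\sigma^2\norm\lambda^2\kappa_t(x)\bigr)\le\int\tr e^{X_t}\,\pi(ds).
\]
Now integrate over $\lambda\sim\mathcal N(0,\sigma^{-2}I)$. The left side becomes
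\[
(1+\kappa_t(x))^{-d/2}\exp\Bigl(\frac{\norm{S_t(x)}^2}{2\sigma^2(1+\kappa_t(x))}\Bigr).
\]
The right side becomes a random variable that does not depend on $x$ and has mean at most $t+1$. Markov's inequality gives \eqref{eq:square}.
\end{proof}

From now on $h=1$, by scaling. The function $\omega$ is non-decreasing and subadditive, and $\omega(2)=1$. So $\omega(\eps)>0$ for $\eps>0$, and $\omega(\eps_1)\ge\omega(1/2)\ge1/4$. In particular $\Gamma:=\Gamma_{t,p}\ge1/16$.

\begin{proof}[Proof \textnormal{(}of Theorem \ref{th:main}(a)\textnormal{)}]
Let $J=\lfloor\log_2t\rfloor$ and $\Lambda=d\log(2t)+\log(1/\delta)$. For $0\le j\le J$, put $\omega_j=\omega(\eps_{2^j})$ and let $\mathcal W_j$ be the family of Lemma~\ref{lem:cover} below with $\eps=\eps_{2^j}$.

For $q\le t$ we have $\log(2t/\eps_q)\le2\log(2t)+q/p$. If $q\le p$, then also $\eps_q^{-2}\le4q$. Using this when $2^j\le p$, and the factor $p$ in Lemma~\ref{lem:cover} when $2^j>p$, we obtain
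\[
\log|\mathcal W_j|\le C2^j\log(2t).
\]

Put $\delta'=\delta/(J+2)$. Apply Lemma~\ref{lem:sn}(i) to each $w\in\mathcal W_0$, with $a=1$ and failure probability $\delta'/|\mathcal W_0|$. For $1\le j\le J$, apply it to each difference $w-w'$ with $w\in\mathcal W_j$ and $w'\in\mathcal W_{j-1}$, with $a=4\omega_{j-1}^2$ and failure probability $\delta'/(|\mathcal W_j||\mathcal W_{j-1}|)$. Apply Lemma~\ref{lem:sn}(ii) with $\delta'$. All these bounds hold on an event of probability at least $1-\delta$, on which we now work.

Take any $x$. Write $w_n=K(\norm{x-\xi_n})$ and $\kappa=\sum w_n\le t$, and let $w^j\in\mathcal W_j$ be the approximations given by Lemma~\ref{lem:cover}. Both $(w_n^j)^{1/2}$ and $(w_n^{j-1})^{1/2}$ lie in $[\sqrt{w_n}-\omega_{j-1},\sqrt{w_n}]$. Hence
\[
|w_n^j-w_n^{j-1}|\le2\omega_{j-1}\sqrt{w_n},\qquad\sum_n(w_n^j-w_n^{j-1})^2\le4\omega_{j-1}^2\kappa .
\]
Since $2^{j-1}\omega_{j-1}^2\le\Gamma$, it follows that
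\[
\Bigl\|\sum_n(w_n^j-w_n^{j-1})\eta_n\Bigr\|^2\le C\sigma^2\omega_{j-1}^2(1+\kappa)2^j\Lambda\le C\sigma^2\Gamma(1+\kappa)\Lambda .
\]
The same final bound holds for $\norm{\sum w_n^0\eta_n}^2$, because $\sum(w_n^0)^2\le\kappa$ and $\Gamma\ge1/16$. For the remainder, the Cauchy--Schwarz inequality and $t<2^{J+1}$ give
\[
\Bigl\|\sum_n(w_n-w_n^J)\eta_n\Bigr\|^2\le4\omega_J^2\kappa\sum_n\norm{\eta_n}^2\le C\sigma^2\omega_J^2\,\kappa\,t\Lambda\le C\sigma^2\Gamma\kappa\Lambda .
\]
The vector $S_t(x)$ is the sum of these $J+2$ terms, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof \textnormal{(}of Theorem \ref{th:main}(b)\textnormal{)}]
Let $q$ attain the maximum in \eqref{eq:Gamma} and write $\bar\omega=\omega(\eps_q)$. Choose $u\in[0,1]$ with $\sqrt{K(u)}-\sqrt{K(u+\eps_q)}\ge\bar\omega/2$.

\emph{Trivial cases.} If $q=1$ or $\eps_q>v_0/2$, then $\Gamma\le q\le4/v_0^2$. If $u+\eps_q\le v_0$, then $\Gamma\le4L_0^2$, where $L_0$ is the Lipschitz constant of $\sqrt K$ on $[0,v_0]$. In these cases take $x=\xi_1=0$ and place the other points at distance $3$. The ratio equals $\sigma^2/2$, which suffices. We may thus assume $q\ge2$ and $u\ge v_0/2$.

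\emph{Parameters.} Split $[u,u+\eps_q]$ into $D=\lceil12/v_0\rceil$ equal intervals. On one of them $\sqrt K$ falls from $\alpha$ to $\alpha'$ with
\begin{equation}\label{eq:drop}
\alpha-\alpha'\ge\bar\omega/(2D).
\end{equation}
Its midpoint $r$ lies in $[v_0/2,2]$, and its half-length is at most $r\eps_q/12$. Put
\[
q'=\lfloor q/2\rfloor,\qquad a=\min\{q',\max(1,p-1)\},\qquad\ell=\lceil q'/p\rceil,\qquad N=a\ell,\qquad\rho=r\eps_{q'}/2 .
\]
Considering $q'\le p$ and $q'>p$ separately gives $q/6\le N\le q$. Also $\rho\sqrt a\le r/2$. Since $q'/p+\ell\le q/p+1$, we have $\eps_{q'}2^{-\ell}\ge\eps_q/2$.

\emph{Geometry.} For $z\in[-\rho,\rho]^a$, $i\le a$ and $|b|\le\rho$, we construct points $x(z)$ and $\xi(i,b)$ such that
\begin{equation}\label{eq:geom}
r-\norm{x(z)-\xi(i,b)}=\theta\,(z_i-b)\quad\text{for some }\theta\in[1/3,3].
\end{equation}
If $p=1$, take $x(z)=z$ and $\xi(1,b)=r+b$. If $p\ge2$, take
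\[
x(z)=\bigl(z,\sqrt{r^2/4-\norm z^2},0,\dots,0\bigr),\qquad\xi(i,b)=se_i,\qquad s=b+\sqrt{b^2+3r^2/4}.
\]
Then $s\in[r/2,3r/2]$, the distance is at most $2r$, and its square equals $r^2-2s(z_i-b)$. This gives \eqref{eq:geom}.

\emph{Design.} For each $i\le a$ in turn, start from the interval $[-\rho,\rho]$ and repeat the following $\ell$ times. Measure at $\xi(i,b)$, where $b$ is the current midpoint. Keep the upper half of the interval if the noise is positive, and the lower half otherwise. Let $z_i$ be the midpoint of the final interval. Place the remaining $t-N$ measurements at a point of norm $3$, where they receive no weight from $x=x(z)$. If $p\ge t$, then $\ell=1$ and the design is deterministic.

\emph{Evaluation.} For each of the first $N$ measurements, $z_i-b$ has the sign of the noise and modulus between $\rho2^{-\ell}$ and $2\rho$. By \eqref{eq:geom}, $r-\norm{x-\xi_n}$ has the sign of the noise and modulus between $r\eps_q/12$ and $6\eps_{q'}$. So positive noise receives weight at least $\alpha^2$, and negative noise at most $\alpha'^2$. With probability at least $1/2$, at least half of these $N$ signs are positive, and then
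\[
S_t(x)\ge\tfrac12\sigma N(\alpha^2-\alpha'^2)\ge\tfrac12\sigma N\alpha(\alpha-\alpha').
\]
Maximality of $q$ gives $\omega(\eps_{q'})\le\sqrt3\,\bar\omega$. By \eqref{eq:drop}, the square root of each weight is therefore at most $\alpha+6\sqrt3\,\bar\omega\le22D\alpha$. Moreover,
\[
N\alpha^2\ge N(\alpha-\alpha')^2\ge\frac{\Gamma}{24D^2}\ge\frac1{384D^2}.
\]
Thus $1+\kappa_t(x)\le CD^2N\alpha^2$, and $S_t(x)^2/(1+\kappa_t(x))\ge\sigma^2\Gamma/(CD^4)$.
\end{proof}

\begin{proof}[Proof \textnormal{(}of Theorem \ref{th:limits}\textnormal{)}]
If the values $\vartheta_n$ at the points $\xi_n$ satisfy the Lipschitz condition, then
\[
m_\vartheta^+(x)=\min_n(\vartheta_n+L\norm{x-\xi_n}),\qquad m_\vartheta^-(x)=\max_n(\vartheta_n-L\norm{x-\xi_n})
\]
are $L$-Lipschitz and take these values. In (a) and (b) we couple two experiments, with random phenomena $m_\vartheta^+$ and $m^-_{\vartheta'}$. With probability at least $2/3$ the data will coincide, while the phenomena differ by at least twice the claimed error at a point of the required kind. Any estimator then fails with probability at least $1/3$ in one of the experiments, and hence for some fixed $m$.

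(a) Let $\eps=1/(21\sqrt t)$, $L=\sigma/(4\eps)$ and $\xi_n=e_n/\sqrt2$. These points are at mutual distance $1$, so every $\vartheta\in\{\pm\sigma\}^t$ is admissible. For $I\subset\{1,\dots,t\}$, put $d_n=1-\eps$ if $n\in I$ and $d_n=1+7\eps$ otherwise. Then $|1-d_n^2|\le t^{-1/2}$. Let $x_I$ have coordinates $(1-d_n^2)/\sqrt2$ for $n\le t$, and choose coordinate $t+1$ so that $\norm{x_I}^2=1/2$. Then $\norm{x_I-\xi_n}=d_n$.

Draw $\vartheta$ uniformly, generate the data $y$, and draw $\vartheta'$ independently from the conditional law of $\vartheta$ given $y$. The pairs $(\vartheta,y)$ and $(\vartheta',y)$ have the same law. Let $I=\{n:\vartheta_n=\sigma,\ \vartheta_n'=-\sigma\}$. The indices belong to $I$ independently, each with probability
\[
\E\frac1{4\cosh^2(y_n/\sigma)}\ge\frac{\mathbb P(|y_n|\le\sigma)}{4\cosh^21}>\frac1{25}.
\]
For large $t$, with probability at least $2/3$, we have $|I|\ge t/50$ and so $\kappa_t(x_I)\ge(t/50)K(1-\eps)$. Finally,
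\[
m_\vartheta^+(x_I)\ge\min\{\sigma+L(1-\eps),\,-\sigma+L(1+7\eps)\}=L+3\sigma/4,
\]
and symmetrically $m_{\vartheta'}^-(x_I)\le-L-3\sigma/4$.

(b) Scale so that $\sigma=L=1$, and let $\xi_n=2e_n$. Split the indices into $q$ groups of size $g=6400q^2$, so that $t=6400q^3$. In the first experiment, one uniformly chosen index in each group has value $2$ and the others have value $0$. In the second, the chosen index has value $-2$. Both are admissible.

Consider one group. The joint laws of the chosen index and the data in the two experiments have a common part of mass $\mathbb P(|\mathcal N(0,1)|>2)>0.045$. Each marginal law of the data has $\chi^2$-divergence $(e^4-1)/g$ from $\mathcal N(0,I)$. So these marginals are within $8/\sqrt g=1/(10q)$ of each other in total variation. Couple the common parts identically. The remaining parts have data marginals with the same difference as before, and we couple those maximally. The chosen indices then agree with probability at least $0.045$, and the data differ with probability at most $1/(10q)$.

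Do this independently in all groups, and let $I$ be the set of indices chosen in both experiments. For large $q$, with probability at least $2/3$, all data agree and $|I|\ge q/25\ge t^{1/3}/500$. Let $x_I$ have coordinates $1$ on $I$ and $-1$ elsewhere. Its distance to $\xi_n$ is $1$ for $n\in I$ and $3$ otherwise. Hence $N_1(x_I)=|I|$, $m_\vartheta^+(x_I)=3$ and $m_{\vartheta'}^-(x_I)=-3$.

(c) For each $j\le t$, let $v_n^j$ indicate that $n\ge j$ and $\xi_n$ is within $2h$ of $\xi_j$. These weights are predictable. Apply Lemma~\ref{lem:sn}(i) to each $j$, with $a=1$ and failure probability $\delta/t$. Given $x$, let $j$ be the first index with $\xi_j$ within $h$ of $x$, and average the $y_n$ with $v_n^j=1$. These measurements include all those within $h$ of $x$, and they all lie within $3h$ of $x$. The bound follows.
\end{proof}

The next lemma approximates the weights of any query by predictable weights from a small family. A \emph{rule} is a sequence $w=(w_1,\dots,w_t)$ in which $w_n$ is a Borel function of $\xi_1,\dots,\xi_n$ with values in $[0,1]$.

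\begin{lemma}\label{lem:cover}
Let Assumption 4 hold and $0<\eps\le1$. There is a finite set $\mathcal W$ of rules with
\[
\log|\mathcal W|\le C\min(p,\eps^{-2})\log(2t/\eps)
\]
such that, for all $x,\xi_1,\dots,\xi_t\in\R^p$, some $w\in\mathcal W$ satisfies
\[
0\le\sqrt{K(\norm{x-\xi_n})}-\sqrt{w_n}\le\omega(\eps),\qquad n=1,\dots,t.
\]
\end{lemma}
\begin{proof}
If no $\xi_n$ is within distance $1$ of $x$, use the zero rule. Otherwise let $n_0$ be the first index of such a point.

Suppose that $n_0<\dots<n_i$ have been marked. Let $A_i$ be the affine hull of the marked points, $c_i$ the projection of $x$ on $A_i$, and $\rho_i=\norm{x-c_i}$. Predict the distance from $x$ to $\xi$ by
\[
r_i(\xi)=\sqrt{\norm{\xi-c_i}^2+\rho_i^2},
\]
which is exact on $A_i$. Let $n_{i+1}$ be the first $n>n_i$, if any, with $|r_i(\xi_n)-\norm{x-\xi_n}|>\eps/4$.

At this index write $\xi_n-c_i=u+\ell f_{i+1}$, where $u$ is parallel to $A_i$, $f_{i+1}$ is a unit vector orthogonal to $A_i$, and $\ell>0$. Put $a_{i+1}=(x-c_i)^\top f_{i+1}$. Then $\norm{x-\xi_n}^2=r_i(\xi_n)^2-2\ell a_{i+1}$ and $r_i(\xi_n)\ge\ell$, so
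\[
\frac\eps4<\frac{2\ell|a_{i+1}|}{r_i(\xi_n)+\norm{x-\xi_n}}\le2|a_{i+1}|.
\]
Moreover, $c_{i+1}=c_i+a_{i+1}f_{i+1}$ and $\rho_{i+1}^2=\rho_i^2-a_{i+1}^2$. Since $\rho_0\le1$ and each mark raises the dimension of the hull, there are at most $R=\min(p,64/\eps^2)$ marks after $n_0$.

The numbers $a_i$ and $\rho_i$ lie in $[-1,1]$. Round them to a fixed grid of spacing $\eps/(4\sqrt{R+1})$, obtaining $\tilde a_i$ and $\tilde\rho_i$. Define $\tilde r_i$ like $r_i$, using $\tilde\rho_i$ and $\tilde c_i=\xi_{n_0}+\sum_{l\le i}\tilde a_lf_l$. The $f_l$ are orthonormal, so the triangle inequality in $\R^{p+1}$ gives $|\tilde r_i-r_i|\le\eps/4$. Put $w_n=0$ for $n<n_0$, and otherwise
\[
w_n=K\bigl(\tilde r_i(\xi_n)+\eps/2\bigr),\qquad\text{where $n_i$ is the last mark with }n_i\le n .
\]
The argument of $K$ lies between $\norm{x-\xi_n}$ and $\norm{x-\xi_n}+\eps$, which gives the required inequalities.

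The vectors $f_1,\dots,f_i$ are obtained from $\xi_{n_0},\dots,\xi_{n_i}$ by Gram--Schmidt, without reference to $x$. So a list of indices and grid numbers defines a rule on all sequences, with $f_l=0$ at any degenerate step. Let $\mathcal W$ consist of all these rules and the zero rule. The grid has at most $C/\eps^2$ points, whence $|\mathcal W|\le(Ct/\eps^4)^{R+2}$.
\end{proof}

The last lemma is standard, \textit{cf.}~\cite{APS} and \cite[Lemma 2]{KWR}.

\begin{lemma}\label{lem:sn}
Let Assumption 3 hold. Each of the following has probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] For given bounded, $\mathcal F_{n-1}$-measurable scalars $v_n$ and a given constant $a>0$, with $V=\sum_{n\le t}v_n^2$,
\[
\Bigl\|\sum_{n\le t}v_n\eta_n\Bigr\|^2\le2\sigma^2(a+V)\log\frac{(1+V/a)^{d/2}}\delta .
\]
\item[(ii)] $\sum_{n\le t}\norm{\eta_n}^2\le4\sigma^2\log(2^{td/2}/\delta)$.
\end{enumerate}
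\end{lemma}
\begin{proof}
For each $\lambda$, the variable $\exp(\lambda^\top\sum v_n\eta_n-\sigma^2\norm\lambda^2V/2)$ has mean at most $1$. Integrating over $\lambda\sim\mathcal N(0,I/(a\sigma^2))$ and applying Markov's inequality gives (i). Integrating Assumption 3 over $\lambda\sim\mathcal N(0,I/(2\sigma^2))$ gives $\E\{\exp(\norm{\eta_n}^2/(4\sigma^2))\mid\mathcal F_{n-1}\}\le2^{d/2}$. Iterating this and applying Markov's inequality gives (ii).
\end{proof}

\end{document}
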